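# Feedback Supervision of One Vehicle at an Intersection with Many Uncontrolled Vehicles Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduling-based intersection supervisors override a driver unless a single input signal is safe against every behavior of the uncontrolled vehicles. This test ignores future measurements, and we study how far it can be improved. We consider one controlled vehicle, one conflict area, exact measurements, and double-integrator dynamics. The number of vehicles, their initial states, and their acceleration bounds form the input.

We prove that deciding whether a safe feedback policy exists is PSPACE-hard, even with unary data, and that approximation does not remove the difficulty. When all conflict intervals have equal length, it is PSPACE-hard to distinguish unsafe states from states that remain safe after the controlled vehicle's interval is inflated by any fixed factor below 3. When the uncontrolled vehicles' intervals are $\ell$ times as long, 3 becomes $2+\ell$. If the inflation is positive at both ends, this problem is PSPACE-complete for unary data. Unless P = PSPACE, no polynomial-time supervisor is both safe and least restrictive up to such an inflation. The hard instances have many uncontrolled vehicles, unequal acceleration bounds, and long approaches.

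## 1 Introduction

Driver-assistance systems can brake or accelerate a car without its driver, but they share the road with vehicles that can only be observed. At an intersection, such a system should act as a least restrictive *supervisor*, which leaves the driver in charge for as long as a collision can still be prevented. Recognizing the last moment to intervene is the main computational task in its design.

For two vehicles with order-preserving dynamics, Hafner and Del Vecchio (2011) gave an explicit feedback solution. For many controlled vehicles, Colombo and Del Vecchio (2012) reduced safety verification to scheduling and proved it NP-hard. They also gave a polynomial-time supervisor whose conservatism is bounded by an inflation of the intersection. This approach was extended to disturbances and noise (Bruni et al., 2013), uncontrolled vehicles (Ahn et al., 2014), rear-end collisions (Colombo and Del Vecchio, 2015), and multiple conflict areas (Ahn and Del Vecchio, 2016).

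Ahn, Rizzi, Colombo, and Del Vecchio (2016) treated uncertainty and uncontrolled vehicles together. They reserve an *idle-time* for each uncontrolled vehicle, covering all times at which it might occupy the intersection, and schedule the controlled vehicles around these intervals. With one controlled vehicle, their exact test is a single pass through the sorted idle-times. The test is exact for an open-loop question: does one input signal work against all behaviors of the uncontrolled vehicles? A supervisor, however, takes new measurements at every step, and the idle-times shrink as it does so. A collision may therefore be preventable when the test fails. This suggests seeking the same guarantees, an equivalent scheduling problem and an efficient approximation, relative to the best feedback policy.

In this paper, we prove limits on both guarantees. They hold with one controlled vehicle, no noise or disturbances, and unary data, when the acceleration bounds are part of the input. Let the conflict interval have length 1 for the controlled vehicle and $\ell$ for the others.

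1. Feedback verification is PSPACE-hard, even up to an inflation of the controlled vehicle's interval by any fixed factor below $2+\ell$ (Theorem 1). Unless NP = PSPACE, it has no polynomial-time translation into a scheduling problem in NP.
2. Unless P = PSPACE, no polynomial-time supervisor is safe and least restrictive up to such an inflation (Theorem 2).
3. If the inflation is positive at both ends of the interval, verification takes polynomial space (Theorem 3). The complexity class in the first result is then the right one.

To our knowledge, the strongest earlier lower bound for this intersection model is NP-hardness, which comes from ordering many controlled vehicles. Stronger bounds are known for games with richer geometry or constraints. Examples are pursuit among three-dimensional obstacles (Reif and Tate, 1993), escape games with many players in designed domains (Abel et al., 2020), and dynamic controllability of disjunctive temporal networks (Bhargava and Williams, 2019). Here, every vehicle moves forward on a line, and the only safety constraint is the shared conflict area.

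Our proof uses three existing ideas. Describing a vehicle by its predicted terminal position is standard in pursuit games (see Ganebny et al., 2012). As in Bhargava and Williams (2019), quantified variables are fixed in time order. As in the static scheduling reduction of Maack and Jansen (2020), truth values travel along a line on items of distinct sizes, and a tight count keeps them consistent. Our contribution is to obtain the ordered choices, and the tests on them, from acceleration bounds and initial positions alone.

Section 2 gives the model, and Section 3 poses the supervisor-design and verification problems. Section 4 proves the lower bounds, and Section 5 the upper bound. The lemmas are proved in the Appendix.

## 2 System Definition

### 2.1 Intersection model

There are $n$ vehicles on distinct paths through one conflict area. Vehicle 1 is controlled, and vehicles $\gamma=2,\dots,n$ are uncontrolled. The conflict area is the interval $(0,1)$ on the path of vehicle 1 and $(0,\ell)$ on the other paths. As in Ahn et al. (2016), only the controlled vehicle's interval is inflated. Given $\hat\alpha\le0$ and $\hat\beta\ge1$, the *Bad set* and the *inflated Bad set* of position vectors are

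$$
\begin{aligned}
B&=\{\mathbf y: y_1\in(0,1)\text{ and }y_\gamma\in(0,\ell)\text{ for some }\gamma\},\\
\hat B&=\{\mathbf y: y_1\in(\hat\alpha,\hat\beta)\text{ and }y_\gamma\in(0,\ell)\text{ for some }\gamma\}.
\end{aligned}
$$

The numbers $\ell>0$, $\hat\alpha$, $\hat\beta$, and the sampling period $\tau>0$ are fixed rational constants. The lower bounds use the following assumption, which allows $\hat B=B$.

**Assumption 1.** The inflation factor satisfies $\hat\beta-\hat\alpha<2+\ell$.

### 2.2 Vehicle model

Vehicle $i$ has position $y_i$ and speed $v_i$, with

$$
\dot y_i=v_i,\qquad \dot v_i=u_i,\qquad |u_i|\le a_i,\qquad v_i\in[1/2,2].
\tag{1}
$$

A measurable input is *admissible* if it respects these bounds. We allow $a_\gamma=0$. This is the model simulated by Ahn et al. (2016), with vehicle-dependent input bounds and with drag, disturbances, and noise set to zero.

An *instance* lists the rational numbers $a_i$, $y_i(0)$, and $v_i(0)$. Numerators and denominators are written in unary, which only strengthens the lower bounds.

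### 2.3 Feedback policies

A *policy* maps the states of all vehicles at times $0,\tau,\dots,k\tau$ to an admissible input for vehicle 1 on $[k\tau,(k+1)\tau)$. It *avoids* a set if the positions never enter that set, whatever admissible inputs the uncontrolled vehicles apply. An *open-loop input* is a policy that ignores all samples after the first. The same definitions apply from any later sampling time.

## 3 Problem Statement

At each sampling time, a supervisor receives the state and the driver's desired input for the next period. It may use the instance and the past samples. It either returns the desired input or *overrides* it.

**Problem 1 (Supervisor-design).** Design a supervisor with the following properties on every instance.

1. *Safety.* Suppose that some open-loop input begins with the driver's first desired input and avoids $\hat B$. Then the supervised system avoids $B$, whatever the driver requests later.
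2. *Least restrictiveness up to $\hat B$.* The desired input is returned whenever, from the current state, some policy begins with that input and avoids $\hat B$.

The exact supervisor of Ahn et al. (2016) has the first property. It has the second with "open-loop input" in place of "policy". The decision problem behind the stronger requirement is as follows.

**Problem 2 (Feedback verification).** Given an instance, answer *yes* if some policy avoids $\hat B$, and *no* if no policy avoids $B$. In all other cases, either answer is allowed.

## 4 Lower bounds

We first realize a game of shrinking intervals with vehicles. We then build a gadget that tests a set of pursuers in this game, and connect copies of it to evaluate a quantified Boolean formula.

### 4.1 Shrinking-window game

A clock $s$ runs down from a positive integer $S$ to 0. An *evader* has a closed interval $E$ of length $s$, called its *window*, which is initially $[-S/2,S/2]$. Each *pursuer* $\gamma$ has a *rate* $\rho_\gamma\in[0,1]$ and a window of length $\rho_\gamma s$, initially centered at $c_\gamma$. Each window stays inside its earlier positions. At $s=0$, the windows are points $e$ and $p_\gamma$.

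To realize this game, let

$$
\lambda=1+\ell,\quad \Delta=\hat\beta-\hat\alpha-1,\quad
\varepsilon=\min\Big\{\frac{\lambda-\Delta}{6},\frac14\Big\},\quad
g=\lambda-2\varepsilon,\quad
\mu=\frac{\hat\alpha+\hat\beta-1}{2g}.
$$

Assumption 1 gives $\varepsilon>0$ and

$$
g\ge\frac{\lambda+\Delta}{2}+\varepsilon,\qquad g\ge\ell+\frac12,\qquad |\mu|<\frac12.
\tag{2}
$$

Let $T=KS^2$, where the integer $K$ depends only on the fixed constants and is large enough that, with $\theta=gS+4\lambda$,

$$
\frac{2gS}{T}\le\frac12,\qquad \theta<T,\qquad \frac{4gS\theta}{T}<\varepsilon,\qquad \frac{2S\tau}{T}\le1.
\tag{3}
$$

Give every vehicle initial speed 1, and set

$$
a_1=\frac{gS}{T^2},\quad a_\gamma=\rho_\gamma a_1,\quad
y_1(0)=-T,\quad y_\gamma(0)=-T+gc_\gamma+\frac{\ell-1}{2}.
\tag{4}
$$

By (3), the speed limits exclude no input on $[0,2T]$. The positions that vehicle $i$ can reach at time $T$, from its state at time $t\le T$, thus form the interval with endpoints

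$$
y_i(t)+(T-t)v_i(t)\pm\tfrac12a_i(T-t)^2.
$$

These endpoints have derivatives $(T-t)(u_i\mp a_i)$, so the intervals are nested. Subtract $(\ell-1)/2$ for the uncontrolled vehicles, and divide all intervals by $g$. The results are the windows of the game, with $s=S(1-t/T)^2$. The clock falls by at most 1 in a sampling period.

**Lemma 1.** *For the instance (4) and any admissible inputs, the following hold.*

*(a) If $|e-p_\gamma|\le1/2$ for some $\gamma$, the trajectory enters $B$.*

*(b) If $e=q+\mu$ and $|q-p_\gamma|\ge1$ for all $\gamma$, the trajectory never enters $\hat B$.*

*(c) If the $p_\gamma$ are distinct integers in $[-S/2,S/2]$, no two uncontrolled vehicles occupy the conflict area together.*

A constant input contracts a window homothetically toward one of its points, and any point can be chosen. Given a closed subinterval $I$ of its window, possibly a point, a player can contract toward the center of the homothety that maps the window onto $I$. We say that it *holds* $I$. The window then contains $I$ until their lengths agree, at which moment it equals $I$.

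**Definition 1.** The evader *stops at* $I$ by holding $I$ until $E=I$. At a stop, a pursuer *touches* an integer $q$ if its window at the latest sampling time meets $(q-1,q+1)$. The evader *escapes* if, at some stop, there is an untouched integer $q$ with $[q-\frac12,q+\frac12]\subseteq E$. The pursuers *capture* if $|e-p_\gamma|\le1/2$ for some $\gamma$.

The set of integers touched by a pursuer can only shrink. Its sampled window has length at most $\rho_\gamma s+1$, so

$$
\gamma\text{ touches }q\text{ and }q'\quad\Longrightarrow\quad |q-q'|<\rho_\gamma s+3.
\tag{5}
$$

Suppose that the evader can always escape after finitely many stops, choosing each stop from the touches seen so far. These choices use only sampled information. After escaping, the evader holds $q+\mu$, and it applies zero input after time $T$. By Lemma 1(b), this is a policy that avoids $\hat B$.

Conversely, suppose that the pursuers can always capture using only the present and past of $E$. Playing their strategy against a policy, one period at a time, gives a trajectory that enters $B$ by Lemma 1(a). Hence no policy avoids $B$.

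### 4.2 Clusters

Fix integers $N\ge1$ and $M\ge2$, which will count the variables and terms of a formula. Let

$$
m=100(N^2+M),\quad P=100m,\quad D=2mP,\quad W=2MD,\quad G=20mW,\quad S=3mG.
$$

The *levels of variable* $k$, for $1\le k\le N$, are $100k+15$, $100k+20$, $100k+25$, and $100k+30$. We use three kinds of pursuers.

- A *link* of level $j$ has rate $\rho(j)=(P+j+1)/D$.
- A *helper* has rate $\rho(0)=(P+1)/D$ and is said to have level 0.
- A *wall* has rate 0.

Since $j+1\le131N$ and $P\ge10^4N^2$, links and helpers satisfy

$$
\frac PD<\rho(j)\le\frac{1.1P}{D},\qquad
\rho(j)(D-1)\ge P+j,\qquad
\rho(j)(D+1)+3\le P+j+5.
\tag{6}
$$

For a level $j$ of variable $k$, we also have

$$
2(m-k)-\frac34\le\frac1{\rho(j)}\le2(m-k)-\frac14.
\tag{7}
$$

Indeed, with $x=j+1$,

$$
\frac1{\rho(j)}=2m-\frac{x}{50}+\frac{x^2}{50(P+x)},
$$

where $x/50-2k\in[0.32,0.62]$ and the last term lies in $[0,0.04]$.

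A *demand* is a set of link levels. A *cluster* is specified by an integer origin $o$ and a list of $d$ demands, with $1\le d\le M$, all of the same size $r\le4N$.

For each demand $A$, the cluster has a *row* of $2m+1$ integers, called *slots*. The $2m$ gaps between consecutive slots have the following lengths.

- The first gap has length $P-\sum_{j\in A}j$.
- Gaps $m+1,\dots,m+r$ have the lengths $P+j$, for $j\in A$. We call these gaps *special*.
- Every other gap has length $P$.

A row has total length $D$. Since $\sum_{j\in A}j\le520N^2$, all gaps lie in $[0.9P,1.1P]$. The rows begin at $o,o+2D,o+4D,\dots$, so they lie in the *span* $[o,o+W]$. The cluster has $d(2m+1)-1-r$ helpers, centered at the midpoint of the span. Together with $r$ links, they are one pursuer short of filling the slots.

**Definition 2.** A set $R$ of links *dominates* a set $A$ of levels if there is a bijection that assigns to each $j\in A$ a link of $R$ of level at least $j$. It is *sufficient* for a cluster if $|R|>r$ or $R$ dominates one of the cluster's demands.

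A pursuer touches a cluster if it touches one of its slots. A slot $q$ is *live* while $E$ meets $(q-\frac12,q+\frac12)$. The next two lemmas show how a cluster tests a set of links.

**Lemma 2.** *Suppose that, at a stop, $E$ contains $[o-\frac12,o+W+\frac12]$. If the cluster is touched only by its own helpers and by a set of links that is not sufficient, then the evader can escape.*

**Lemma 3.** *Suppose that a set $R$ of links dominates a demand of the cluster. If, at some moment, the windows of these links and of the cluster's helpers all contain the span, then these pursuers can finish at distinct slots and occupy every slot of the cluster that is live at the end.*

### 4.3 Hardness of verification

Let $\Phi$ be a formula with variables $\xi_1,\dots,\xi_N$, quantified in this order, whose matrix is a disjunction of $M\ge2$ conjunctions of literals, called terms. We assume that no term contains both a variable and its negation. Deciding whether $\Phi$ is false is PSPACE-complete, since $\neg\Phi$ is a quantified formula in conjunctive normal form (Stockmeyer and Meyer, 1973).

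Define

$$
\begin{aligned}
A_k^1&=\{100k+15,\ 100k+30\},\\
A_k^0&=\{100k+20,\ 100k+25\},\\
A_k^*&=\{100k+15,\ 100k+25\}.
\end{aligned}
$$

A pair of links with levels $A_k^b$ will represent $\xi_k=b$. Such a pair dominates $A_k^b$ and $A_k^*$, but not $A_k^{1-b}$.

For every integer $i$ with $|i|\le m-1$, there is a cluster $i$ with origin $iG$. The rest of the game is built as follows.

**Links.** The *source* of $A_k^b$, and of its two levels, is cluster $-(m-k)$ if $\xi_k$ is universal and $b=0$. Otherwise it is cluster $m-k$. For each level $j$, place one link of level $j$ between every two consecutive clusters from its source to cluster 0. A link is centered at the midpoint of the convex hull of its two spans. This hull has length $G+W$.

**Demands.** For $i\ne0$, let $C_i$ be the set of levels for which $i$ lies strictly between the source and 0.

- A source $i$ has one demand $C_i\cup A_k^b$ for each $A_k^b$ of which it is the source.
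- Any other cluster $i\ne0$ has the single demand $C_i$.
- Cluster 0 has one demand for each term. It is the union over $k$ of $A_k^1$, $A_k^0$, or $A_k^*$, according as the term contains $\xi_k$, $\neg\xi_k$, or neither.

**Walls.** Place a wall at every integer in $[-S/2,S/2]$ that is not a slot.

By (6), the initial windows of links and helpers have lengths between $1.5G$ and $1.65G$. Each contains its own span or spans and is at distance more than 1 from all other spans. Thus a link can touch only its two clusters, and a helper only its own. Walls touch no slot.

The game will proceed in $N$ rounds. In round $k$, the evader's window becomes too short to contain both clusters $\pm(m-k)$. In the same round, the window of each link of variable $k$ becomes too short to reach both of its clusters. The first choice sets a universal variable, and the second sets an existential one.

**Theorem 1.** *Under Assumption 1, Problem 2 is PSPACE-hard. This holds even for instances in which every initial speed is 1 and no open-loop input avoids $B$.*

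*Proof.* Apply (4) to the game above. The number of vehicles and all numerators and denominators are polynomial in $N+M$, so the instance is computable in polynomial time.

For any open-loop input, $e$ lies within $1/2$ of a wall or a slot, and every slot lies in the initial window of a helper. By Lemma 1(a), no open-loop input avoids $B$. It remains to show that the pursuers can capture if $\Phi$ is true, and that the evader can escape if $\Phi$ is false.

**Suppose that $\Phi$ is true.** Initially, each helper holds its span and each link holds the hull of its two spans. Round $k$ takes place when the clock equals

$$
s_k=2(m-k)G-W-1.
$$

A link of variable $k$ can hold its hull until then, because (7) and $G=20mW$ give

$$
\frac{G+W}{\rho(j)}\le2(m-k)G-\frac G4+2mW\le s_k.
$$

In round $k$, the pursuers choose a value for $\xi_k$. If $\xi_k$ is existential, they follow a winning strategy for $\Phi$. If it is universal, they choose $\xi_k$ so that the source of $A_k^{\xi_k}$ has no live slot. This is possible, since live slots in both clusters $\pm(m-k)$ would imply $s>s_k$.

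Each link with level in $A_k^{\xi_k}$ then holds the span of whichever of its two clusters is nearer to cluster 0. Each link with level in $A_k^{1-\xi_k}$ holds the span of the farther one. All spans can be held until round $N$, since $\rho(j)s_N\ge G/2\ge W$.

After round $N$, the links holding the span of cluster 0 have levels

$$
H=\bigcup_{k=1}^N A_k^{\xi_k}.
\tag{8}
$$

The assignment satisfies some term, so these links dominate that term's demand. Each cluster $i\ne0$ receives one link for every level in $C_i$, and the source of $A_k^{1-\xi_k}$ also receives links with those two levels. Hence every cluster receives a set that dominates a demand, except the sources of $A_k^{\xi_k}$ for universal $\xi_k$.

These exceptional clusters have no live slot and have fewer pursuers than slots. We send their pursuers to distinct slots. In every other cluster, we apply Lemma 3.

If $e$ is at distance less than $1/2$ from a slot, that slot is live at the end and is occupied. Otherwise $e$ is within $1/2$ of a wall, because no two slots are consecutive integers. The pursuers therefore capture.

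**Suppose that $\Phi$ is false.** Write $I(i,i')=[iG-\frac12,\ i'G+W+\frac12]$. In round $k=1,\dots,N$, the evader stops at one of

$$
I\big(-(m-k),\ m-k-1\big),\qquad I\big(-(m-k-1),\ m-k\big).
$$

It thereby *keeps* one of the clusters $\pm(m-k)$ and *drops* the other. Either interval contains both options of the next round. At this stop, $s=(2(m-k)-1)G+W+1$. For a level $j$ of variable $k$, (7) gives

$$
\frac{G-W-3}{\rho(j)}\ge(2(m-k)-1)G+\frac G4-2m(W+3)\ge s.
$$

Slots of different clusters are at least $G-W$ apart. By (5), we conclude that

$$
\text{from stop }k\text{ onward, each link of variable }k\text{ touches at most one cluster.}
\tag{9}
$$

At each stop, the evader inspects every cluster in its window. If the links touching one of them are not sufficient, it escapes by Lemma 2. As long as this does not happen, it plays as follows.

- If $\xi_k$ is universal, it chooses $\xi_k$ by a strategy that falsifies $\Phi$, and drops the source of $A_k^{\xi_k}$.
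- If $\xi_k$ is existential, it keeps cluster $m-k$ and looks at the links touching it. If they outnumber the demand size, it sets $\xi_k=0$. Otherwise it chooses $\xi_k$ so that they dominate $C_{m-k}\cup A_k^{1-\xi_k}$.

Assume, for a contradiction, that all inspected sets are sufficient in all $N$ rounds. The values were fixed in order, so the resulting assignment satisfies no term.

For each cluster $i$, we define a set $R_i$ of links and a set $Q_i$ of levels such that

$$
|R_i|>|Q_i|\quad\text{or}\quad R_i\text{ dominates }Q_i.
\tag{10}
$$

*Cluster $i$ is kept in round $k$.* Let $R_i$ be the links touching it at stop $k$, and let $Q_i=C_i\cup A_k^{1-\xi_k}$. These links belong to variables at most $k$. Property (10) follows from sufficiency and the choice of $\xi_k$.

*Cluster $i$ is dropped in round $k$.* Let $Q_i=C_i$. If $k=1$, then $C_i$ is empty and we take $R_i=\emptyset$. If $k>1$, let $R_i$ be the links of variables less than $k$ that touch the cluster at stop $k-1$. The full set of links touching it at that stop is sufficient.

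If the cluster is not a source, this full set is $R_i$, and (10) holds. Otherwise $\xi_k$ is universal, the only demand is $C_i\cup A_k^{\xi_k}$, and the full set consists of $R_i$ and at most two links of variable $k$. Unless $|R_i|>|C_i|$, the full set must dominate the demand. The two levels of $A_k^{\xi_k}$ can be matched only to the links of variable $k$, so $R_i$ dominates $C_i$.

*Cluster $i$ satisfies $|i|<m-N$.* Let $R_i$ be the links touching it at stop $N$. Let $Q_i=C_i$ for $i\ne0$, and let $Q_0$ be a demand of cluster 0 for which (10) holds.

By (9), a link of $R_i$ touches no other cluster at the stop that defines $R_i$. Touched sets only shrink, so the sets $R_i$ are pairwise disjoint.

We now count. A level $j$ of variable $k$ has $m-k$ links. It occurs in $m-k-1$ of the sets $C_i$, and it occurs once more among the sets $Q_i$, $i\ne0$, exactly when $j\in A_k^{1-\xi_k}$. Thus the multiset of all link levels is the sum of the sets $Q_i$, $i\ne0$, and the set $H$ defined by (8).

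Since $|Q_0|=2N=|H|$, the number of links is $\sum_i|Q_i|$. By disjointness and (10), every $R_i$ has size $|Q_i|$ and dominates $Q_i$. Counting links of level at least $j_0$ and canceling the terms with $i\ne0$ gives

$$
|\{j\in Q_0:j\ge j_0\}|\le|\{j\in H:j\ge j_0\}|\qquad\text{for every }j_0.
\tag{11}
$$

Both $Q_0$ and $H$ have exactly two levels of each variable. If the term of $Q_0$ contains $\xi_k$, then (11) with $j_0=100k+30$ forces $\xi_k=1$. If it contains $\neg\xi_k$, then (11) with $j_0=100k+20$ forces $\xi_k=0$. The assignment therefore satisfies this term, a contradiction. ∎

For $\ell=1$, the vehicles in the reduction differ only in initial position and acceleration bound, and every inflation factor below 3 is covered. Any other fixed factor is covered by a large enough $\ell$.

Ahn et al. (2016) assume that uncontrolled vehicles do not collide with each other. The capturing strategy respects this assumption by Lemma 1(c), since all pursuers finish at distinct integers.

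Theorem 1 also limits the scheduling approach itself. A polynomial-time reduction of Problem 2 to any problem in NP, such as feasibility of a mixed-integer linear program, would imply NP = PSPACE.

### 4.4 Hardness of supervision

A supervisor starts from a state that is safe in open loop, so Theorem 1 does not apply to it directly. We show that a driver who keeps a constant speed can lead it to a hard state.

**Theorem 2.** *Under Assumption 1, suppose that a solution of Problem 1 makes each override decision in time polynomial in the size of the instance and the history. Then P = PSPACE.*

*Proof.* Take the instance built from $\Phi$ and delete the walls outside $[-mG,mG]$. Let $t^*$ be the first sampling time with $s\le2mG$. Simulate the supervisor with desired input zero and all uncontrolled inputs zero, until it overrides or time $t^*$ is reached. This takes at most $T/\tau$ steps, and all states have polynomial size. We claim that an override occurs before $t^*$ if and only if $\Phi$ is true.

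Zero input contracts a window toward its center. After one period of zero input, $E$ still contains $(m+1)G+\mu$, while every pursuer's window lies in $(-\infty,mG]$. Holding this point avoids $\hat B$ by Lemma 1(b). Hence the safety requirement of Problem 1 applies.

If vehicle 1 applies zero input until $t^*$, then $E=[-s/2,s/2]$ with $2mG-1\le s\le2mG$. This interval lies within the range of the remaining walls and contains both options of the evader's first round.

Suppose that $\Phi$ is false. The evader's strategy needs only these two options and the fact that each pursuer's window lies inside its initial window. Thus, from every simulated state, the policy that applies zero until $t^*$ and then follows this strategy avoids $\hat B$. By the second requirement of Problem 1, no override occurs before $t^*$.

Suppose that $\Phi$ is true and that no override occurs before $t^*$. At $t^*$, we have $s\ge s_1$, and every link and helper still has its own spans in its window. The capturing strategy therefore works from this state. The supervisor, with desired input zero, is a policy, so the trajectory enters $B$. This contradicts the safety requirement.

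The simulation thus decides $\Phi$ in polynomial time. ∎

## 5 Upper bound

When the inflation leaves a margin at both ends, the inputs can be discretized. This gives an upper bound that matches Theorem 1.

**Theorem 3.** *If $\hat\alpha<0$ and $\hat\beta>1$, then Problem 2, with unary data, can be solved in polynomial space. If Assumption 1 also holds, it is PSPACE-complete.*

*Proof.* Discard every uncontrolled vehicle with $y_\gamma(0)\ge\ell$. Let $B_\eta$ be the set obtained from $B$ by extending every conflict interval by $\eta$ at both ends, and let $\delta=\min\{-\hat\alpha,\hat\beta-1\}/15$.

A trajectory that enters $B_{3\delta}$ also enters $\hat B$. Indeed, the uncontrolled vehicle involved is in $(0,\ell)$ at a time at most $6\delta$ away, and vehicle 1 moves at most $12\delta$ in that time.

Let $\Theta$ be the least multiple of $\tau$ with $\Theta\ge2|y_1(0)|+2$. From time $\Theta$ on, $y_1\ge1$. Choose a step $h$ that divides $\tau$, with $1/h$ polynomially bounded, such that $h\le\delta/2$ and $2a_ih\Theta\le\delta$ for all $i$. A *grid input* is an admissible input that is constant on each step, with values in $\{-a_i,0,a_i\}$.

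Every admissible input can be *rounded* to a grid input. If $a_i>0$, round each speed $v_i(jh)$ toward $v_i(0)$ in the lattice $v_i(0)+a_ih\mathbb Z$, and interpolate linearly. Consecutive rounded speeds differ by at most $a_ih$ and respect the speed limits. The speed error is at most $2a_ih$, so the position error on $[0,\Theta]$ is at most $\delta$. The rounding up to a sampling time depends only on the input up to that time.

Consider the following finite game. In each sampling period, vehicle 1 chooses its grid input, and then the other vehicles choose theirs. Vehicle 1 loses if $\mathbf y(jh)\in B_{2\delta}$ for some $jh\le\Theta$. There are polynomially many moves, each of polynomial size, so depth-first search finds the winner in polynomial space. We answer *yes* exactly when vehicle 1 wins.

Suppose that a policy avoids $\hat B$. In the finite game, vehicle 1 runs this policy on a virtual copy of itself and plays the rounding of the virtual input. A loss would put the virtual trajectory in $B_{3\delta}$, and hence in $\hat B$. Thus vehicle 1 wins.

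Conversely, suppose that vehicle 1 has a winning strategy. We define a policy. After each period, it selects admissible uncontrolled inputs for that period that agree with the two latest samples. It appends them to its earlier selections, rounds the result, and applies the winning strategy's reply.

Assume that this policy enters $B$ at a time $t\in[k\tau,(k+1)\tau)$. Take the selected inputs before $k\tau$, followed by the true inputs in this period. They reproduce the true trajectory in this period, and their rounding is a legal play against the winning strategy. At the last grid time not after $t$, each position in this play is within $\delta+2h\le2\delta$ of its true value at $t$. The play is therefore a loss, a contradiction. Hence the policy avoids $B$.

The answer is correct in both cases of Problem 2, and hardness follows from Theorem 1. ∎

## 6 Conclusions

We have shown that the open-loop formulation is essential to the scheduling equivalence of Ahn et al. (2016), unless NP = PSPACE. With one controlled vehicle, their test is a single pass through the idle-times. Accounting for future measurements makes verification PSPACE-hard, and any fixed inflation factor below $2+\ell$ leaves both verification and supervision hard. With unary data and a margin at both ends, verification is PSPACE-complete in this range.

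These are worst-case results. The reduction uses polynomially many uncontrolled vehicles on distinct paths, a polynomially long approach, and small, unequal acceleration bounds, some of them zero. It does not settle the complexity for identical vehicles or for an approach of fixed length, and we do not claim that the factor $2+\ell$ is the best possible.

## References

Abel Z, Akitaya H, Demaine ED, Demaine ML, Hesterberg A, Ku JS and Lynch J (2020) Escaping a polygon. arXiv:2007.08965.

Ahn H, Colombo A and Del Vecchio D (2014) Supervisory control for intersection collision avoidance in the presence of uncontrolled vehicles. In: *American Control Conference*.

Ahn H and Del Vecchio D (2016) Safety verification and control for collision avoidance at road intersections. arXiv:1612.02795.

Ahn H, Rizzi A, Colombo A and Del Vecchio D (2016) Robust supervisors for intersection collision avoidance in the presence of uncontrolled vehicles. arXiv:1603.03916.

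Bhargava N and Williams B (2019) Complexity bounds for the controllability of temporal networks with conditions, disjunctions, and uncertainty. arXiv:1901.02307.

Bruni L, Colombo A and Del Vecchio D (2013) Robust multi-agent collision avoidance through scheduling. In: *IEEE Conference on Decision and Control*.

Colombo A and Del Vecchio D (2012) Efficient algorithms for collision avoidance at intersections. In: *Hybrid Systems: Computation and Control*.

Colombo A and Del Vecchio D (2015) Least restrictive supervisors for intersection collision avoidance: A scheduling approach. *IEEE Transactions on Automatic Control* 60.

Ganebny SA, Kumkov SS, Le Ménec S and Patsko VS (2012) Model problem in a line with two pursuers and one evader. *Dynamic Games and Applications* 2.

Hafner MR and Del Vecchio D (2011) Computational tools for the safety control of a class of piecewise continuous systems with imperfect information on a partial order. *SIAM Journal on Control and Optimization* 49.

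Maack M and Jansen K (2020) Inapproximability results for scheduling with interval and resource restrictions. In: *Symposium on Theoretical Aspects of Computer Science*. arXiv:1907.03526.

Reif JH and Tate SR (1993) Continuous alternation: The complexity of pursuit in continuous domains. *Algorithmica* 10.

Stockmeyer LJ and Meyer AR (1973) Word problems requiring exponential time. In: *ACM Symposium on Theory of Computing*.

## Appendix

**Proof of Lemma 1.** By construction,

$$
y_1(T)=ge,\qquad y_\gamma(T)=gp_\gamma+\frac{\ell-1}{2}.
$$

We have $|e|\le S/2$ and $[\hat\alpha,\hat\beta]\subset(-2\lambda,2\lambda)$, and speeds are at least $1/2$. Hence vehicle 1 traverses $[\hat\alpha,\hat\beta]$ within the time interval $[T-\theta,T+\theta]\subset[0,2T]$.

On this time interval, every speed is within $2gS/T$ of 1. The difference between any two positions therefore stays within $4gS\theta/T<\varepsilon$ of its value at $T$.

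(a) At time $T$, the difference $y_1-y_\gamma$ is within $g/2=\lambda/2-\varepsilon$ of $(1-\ell)/2$. Thus it stays in $(-\ell,1)$ while vehicle 1 crosses. It follows that $y_\gamma<\ell$ when $y_1=0$, and $y_\gamma>0$ when $y_1=1$. Both positions are continuous and increasing, so at some time in between, $y_1\in(0,1)$ and $y_\gamma\in(0,\ell)$.

(b) Entering $\hat B$ requires $y_1-y_\gamma\in(\hat\alpha-\ell,\hat\beta)$ for some $\gamma$ at a time in $[T-\theta,T+\theta]$. This interval of differences has half-length $(\lambda+\Delta)/2$. At time $T$, the difference is at distance $g|q-p_\gamma|\ge g$ from its center. By (2), the difference stays outside it.

(c) Since $|p_\gamma|\le S/2$, every uncontrolled vehicle crosses $(0,\ell)$ within $[T-\theta,T+\theta]$. During this time, any two of their positions differ by more than $g-\varepsilon>\ell$. ∎

**Proof of Lemma 2.** Let $R$ be the set of links touching the cluster. Since $|R|\le r$, the cluster has more slots than pursuers touching it. The evader makes three stops, and we apply (5) and (6) at each.

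First, it stops at $[o-\frac12,o+W+\frac12]$. Here $\rho(j)s+3\le2.2MP+4<D$. Different rows are at least $D$ apart, so no pursuer touches two rows. Hence some row, with demand $A$, is touched by at most $2m$ pursuers.

Second, it stops at the convex hull of this row, extended by $1/2$ at both ends. Now $s=D+1$, so a pursuer of level $j$ can touch two slots only if their distance is less than $P+j+5<1.8P$. It therefore touches at most two slots, and these are consecutive. Say that it *bridges* the gap between them.

All levels are multiples of 5, so a special gap of length $P+j'$ can be bridged only by a link of level at least $j'$. If all $r$ special gaps were bridged, they would be bridged by distinct links, and $R$ would dominate $A$. Thus some special gap is not bridged. It cuts the row into two parts, and no pursuer touches both. One part has more slots than pursuers touching it. Its length is at most $1.1P(m+r)\le0.6D$, because $r\le0.04m$.

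Third, the evader stops at the convex hull of this part, extended by $1/2$ at both ends. Here $\rho(j)s+3\le0.66P+4<0.9P$, so each pursuer touches at most one slot. Some slot of the part is untouched, and the evader escapes. ∎

**Proof of Lemma 3.** Let $A$ be the dominated demand. Send one helper to each slot of the other $d-1$ rows. This leaves $2m-r$ helpers and the $r$ links of $R$. Assign the links to the special gaps of the row of $A$ by the bijection in Definition 2, and assign the helpers to the remaining gaps, one to each. A pursuer of level $j$ then has a gap of length at most $P+j$.

Each of these pursuers holds its closed gap while both end slots of the row are live. There is a first moment at which one end slot is not live, possibly the present moment. If it is a later moment, then $s\ge D-1$ up to and including it, so the gaps can be held until then by (6).

At that moment, each pursuer holds the endpoint of its gap that is farther from this end slot. The $2m$ pursuers finish at the other $2m$ slots of the row. Hence all pursuers finish at distinct slots, and the only unoccupied slot of the cluster is not live. ∎
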